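# Second-order asymptotics for quantum hypothesis testing with limited quantum memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best test of $\rho^{\otimes n}$ against $\sigma^{\otimes n}$ at type I error $\varepsilon$ has type II error exponent $nD+\sqrt{nV}\,\Phi^{-1}(\varepsilon)+O(\log n)$. We determine how much of this exponent is lost when the copies arrive one at a time and only an $m$-dimensional quantum system can be kept between arrivals.

For a pure null hypothesis and almost every alternative in dimension at least three, the loss is $(2/\pi^2+o(1))\,nV(\log m/m)^2$, uniformly in $n\ge m^3$. This gives an exact second-order limit law at the critical size $m\asymp n^{1/4}\log n$. For noncommuting states of full rank, the order of the loss depends on the arithmetic of the spectrum of $\sigma$. It is $n/m^2$ for all qubit pairs, and $n(\log m/m)^2$ for almost all pairs in higher dimension.

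## 1. Introduction

Given $n$ copies of a quantum system, we wish to decide whether its state is $\rho$ (the null hypothesis) or $\sigma$ (the alternative). We allow probability $\varepsilon$ of wrongly rejecting $\rho$, and minimize the probability $\beta_n(\varepsilon)$ of wrongly accepting it.

Hiai and Petz [12] and Ogawa and Nagaoka [18] showed that $\beta_n(\varepsilon)$ decays at the rate of the relative entropy $D=\operatorname{Tr}\rho(\log\rho-\log\sigma)$. Li [15] and Tomamichel and Hayashi [19] refined this to

$$-\log\beta_n(\varepsilon)=nD+\sqrt{nV}\,\Phi^{-1}(\varepsilon)+O(\log n),\tag{1}$$

where $V=\operatorname{Tr}\rho(\log\rho-\log\sigma)^2-D^2$ and $\Phi$ is the standard normal distribution function. Cheng and Liu [8] and Grootveld and Wilde [9] have since identified the remainder as $\frac12\log n+O(1)$.

Formula (1) looks the same as its classical counterpart, but it hides a difference. A classical statistician can examine each sample and discard it. A quantum statistician who does so, even adaptively, obtains only the measured relative entropy [11], which is smaller than $D$ for noncommuting states of full rank [6]. Some quantum information must therefore be carried from copy to copy.

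Tests based on Schur–Weyl duality [9, 10] can be run sequentially [4] with $O(\log n)$ qubits. Smaller memories have been studied in stabilizer testing [3] and process discrimination [20], and their power is raised as an open question in sequential testing [21]. In thermodynamics, bounded reference systems are known to limit the work obtainable from coherence [1, 14].

In this paper we find the term that a memory of dimension $m$ subtracts from (1). For a pure null hypothesis and a generic alternative we obtain it with its exact constant, which gives $V$ a second operational meaning. For states of full rank we obtain its exact order in the periodic and generic cases defined below, and the two orders differ. In particular, for noncommuting qubit states of full rank, the second-order term in (1) is attainable if and only if the memory has $\frac14\log_2n+\omega(1)$ qubits.

The mechanism is as follows. The memory has to hold the running log-likelihood in superposition. This quantity diffuses, and for a pure null hypothesis, confining it to a window of length $L$ by measurement costs $2\pi^2V/L^2$ per copy. When its increments lie on a lattice, $m$ levels cover a window of length proportional to $m$. In the generic case, storage becomes a problem of rational approximation, and $m$ levels cover only a length $\pi^2m/\log m$.

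Section 2 states the results. Section 3 treats a pure null hypothesis and Section 4 treats mixed states. Section 5 contains remarks, and the technical lemmas are proved in the Appendix.

## 2. Second-order asymptotics

Throughout, $\rho=\sum_x\lambda(x)|a_x\rangle\langle a_x|$ and $\sigma=\sum_y\mu(y)|b_y\rangle\langle b_y|$ are noncommuting states on a finite-dimensional space $\mathcal H$, and $\sigma$ has full rank. Then $V>0$ [15, Section 5]. Logarithms are natural, and $\varepsilon\in(0,1)$ is fixed. Constants $c,C>0$ may change from line to line and never depend on $n$ or $m$.

**Definition 1.** An *$m$-tester* has a quantum memory $\mathbb C^m$ and an unlimited classical record. When a copy arrives, the tester applies an arbitrary instrument from $\mathbb C^m\otimes\mathcal H$ to $\mathbb C^m$, with finitely many outcomes and chosen according to the record. It appends the outcome to the record. After the last copy it measures the memory and decides.

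Let $\beta_{n,m}(\varepsilon)$ be the infimum of the type II error over $m$-testers with type I error at most $\varepsilon$. The *memory loss* is

$$\Delta_{n,m}:=nD+\sqrt{nV}\,\Phi^{-1}(\varepsilon)+\log\beta_{n,m}(\varepsilon).$$

The loss depends on how closely $\sigma^{it}\rho\sigma^{-it}$ returns to $\rho$. We measure this by

$$\delta(t):=1-\operatorname{Tr}\rho^{1/2}\sigma^{it}\rho^{1/2}\sigma^{-it}=\sum_{y,y'}|\langle b_y|\rho^{1/2}|b_{y'}\rangle|^2\Big(1-\cos\big(t\log\tfrac{\mu(y)}{\mu(y')}\big)\Big).\tag{2}$$

**Definition 2.** The states $\rho,\sigma$ are *periodic* if $\delta(t)=0$ for some $t>0$. They are *generic* if $\delta(t)\ge e^{-o(t)}$ as $t\to\infty$.

The two cases exclude each other, and qubit states are always periodic. If two frequencies present in (2) have an irrational ratio that is not a Liouville number, then $\delta(t)\ge ct^{-C}$ for $t\ge1$. So when $\dim\mathcal H\ge3$ and $\rho$ is not maximally mixed, the states are generic for almost every $\sigma$.

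**Theorem 3.** *Let $\rho$ be pure and let $\rho,\sigma$ be generic. As $m\to\infty$, uniformly in $n\ge m^3$,*

$$\Delta_{n,m}=(1+o(1))\,n\gamma_m,\qquad \gamma_m:=\frac{2V}{\pi^2}\Big(\frac{\log m}{m}\Big)^2.$$

*The upper bound holds for every pure $\rho$.*

**Theorem 4.** *For all sufficiently large $m$ and all $n\ge m^3$, the following hold.*

*Achievability: if $\rho$ has full rank, then $\Delta_{n,m}\le Cn(\log m/m)^2$. If the states are also periodic, then $\Delta_{n,m}\le Cn/m^2$.*

*Optimality: for every $\rho$, $\Delta_{n,m}\ge cn/m^2$. If the states are generic, then $\Delta_{n,m}\ge cn(\log m/m)^2$.*

Letting $n\to\infty$ with $m$ fixed gives the loss in the Stein exponent. Letting $m$ grow with $n$ gives the second-order asymptotics.

**Corollary 5.** *Let $m=m_n$.*

1. *For periodic states of full rank, $\Delta_{n,m}=o(\sqrt n)$ if and only if $m/n^{1/4}\to\infty$.*
2. *For generic states with $\rho$ pure or of full rank, $\Delta_{n,m}=o(\sqrt n)$ if and only if $m/(n^{1/4}\log n)\to\infty$.*
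3. *For generic states with $\rho$ pure, let $m\sim Mn^{1/4}\log n$ with $M>0$. The least type I error of an $m$-tester with type II error at most $\exp(-nD-E_2\sqrt n)$ converges to*
$$\Phi\Big(\frac{E_2}{\sqrt V}+\frac{\sqrt V}{8\pi^2M^2}\Big).$$

Parts 1 and 2 follow from the theorems, from (1), and from monotonicity in $m$. Part 3 follows from $n\gamma_m\sim\sqrt n\,V/(8\pi^2M^2)$ and monotonicity in $\varepsilon$.

## 3. Proof for a pure null hypothesis

### 3.1. Preparations

Put $H=-\log\sigma$. Let $Y$ be the outcome of measuring $H$ in the state $\rho$, and let $w$ be its law. If $\rho=|\psi\rangle\langle\psi|$, then $\mathrm EY=D$, $\operatorname{Var}Y=V$ and $\delta=1-|\hat w|^2$, where $\hat w$ is the characteristic function.

In the optimality proofs we may assume that each outcome has a single Kraus operator and that the initial memory is pure, since extra outcomes can be ignored. A record $r$ of length $j$ then corresponds to an operator $M_r:\mathcal H^{\otimes j}\to\mathbb C^m$. We restrict the memory to the range of $M_r$, where $\nu_r:=M_r\sigma^{\otimes j}M_r^*$ is invertible. The test has the form $A=\sum_rM_r^*A_rM_r$ with $0\le A_r\le1$.

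Both optimality proofs use the following lemma, which holds for every $\rho$.

**Lemma 6.** *Let a test $A$ have type I error at most $\varepsilon$ and type II error $\beta$. Let $n^{-1/4}\le s\le\frac12$, and suppose that for every real $t$,*

$$\operatorname{Tr}A\big(\sigma^{s/2+it}\rho^{1-s}\sigma^{s/2-it}\big)^{\otimes n}\le(\beta e^{-\Lambda})^s.$$

*Then, for large $n$,*
$$-\log\beta\le nD+\sqrt{nV}\,\Phi^{-1}(\varepsilon)-\Lambda+(\log n+C)/s.$$

A *pair* $(\phi,\nu)$ consists of a nonzero vector and a positive definite operator on a finite-dimensional space. It describes an unnormalized memory under the two hypotheses. From now on $\iota\in(0,\frac14)$ is fixed, and $o(1)$ refers to $m\to\infty$.

**Lemma 7.** *Let $L=(1-2\iota)\pi^2m/\log m$ and $\eta=m^{-2-\iota}$, with $m$ large. If the spectrum of $\log\nu$ lies in an interval of length $L$, there is a contraction $R$ of rank at most $m$ with $R\phi=\phi$ and $R\nu R^*\le e^\eta\nu$.*

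For the optimality part, set

$$\theta=\frac1{\log^2m},\qquad s=\frac\theta{1+\theta},\qquad T=\frac{(2-4\iota)\log m}\pi.$$

Given a pair, put $\xi=\nu^{-s/2}\phi$. The *weight* of the pair is $W=\|\xi\|^{2(1+\theta)}$. Its *profile* $p$ is the law of $-\log\nu$ in the state $\xi/\|\xi\|$.

Let $\kappa(u)=e^u/(1+e^u)^2$ be the logistic density, and let $\kappa_s$ be the probability density proportional to $e^{su}\kappa(u)$. Let $F$ be the Fejér density, with $\hat F(t)=(1-|t|/T)_+$ and $F(0)=T/2\pi$. Define

$$J(p):=\int(p*\kappa_s)^{1+\theta}\,du.$$

**Lemma 8.** *Let $\sum_zK_z^*K_z=1$. For each $z$ with $K_z\phi\ne0$, let $W_z$ and $p_z$ be the weight and profile of $(K_z\phi,K_z\nu K_z^*)$. Then:*

*(a) $\sum_zW_z=(1-\ell)W$ for some $\ell\ge0$.*

*(b) $\sum_zW_zJ(p_z)\le WJ(p)$.*

*(c) $\sum_zW_z\|(p_z*F)'\|_1\le W\big[\|(p*F)'\|_1+CTs^{-1}(\ell e^{\pi T})^{1/4}\big]$.*

**Lemma 9.** *Let $\rho$ be pure. If $p$ has at most $m$ atoms and $\|(p*F)'\|_1\le m^{-\iota/4}$, then, uniformly in $p$,*

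$$J(p)-J(p*w)\ge(1-o(1))(1-2\iota)^2\,\theta\gamma_m.$$

### 3.2. Proof of the achievability part

Take $L$ and $\eta$ from Lemma 7. We first describe a classical process and then implement it.

Let $g(x)=\cos(\pi x/L)$ and $b(x)=2\sqrt V\,g'(x)/g(x)$. Let $Y_1,Y_2,\dots$ be independent with law $w$, and let $X_0=0$. At step $j$, record a sign $z_j=\pm1$, drawn with probability $(1+z_jb(X_{j-1}))/2$, and put

$$I_j=\log\big(1+z_jb(X_{j-1})\big),\qquad X_j'=X_{j-1}+Y_j-D+\sqrt V\,z_j-I_j.$$

If $g(X_j')\ge L^{-1/4}$, set $X_j=X_j'$. Otherwise *reset*: record the integer $\lfloor X_j'\rfloor$ and set $X_j=X_j'-\lfloor X_j'\rfloor$.

Thus $|X_j|\le L/2$ and $b(X_j)=O(L^{-3/4})$. The steps are bounded, so only $O(1)$ different integers can be recorded.

Define a reference law $\varpi$ on records as follows. The signs are fair, each possible reset has probability $m^{-3}$, and no reset has the remaining probability $1-O(m^{-3})$.

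*Implementation.* Identify $Y_j$ with $-\log\mu(y_j)$, and let $\Pr(r|y^j)$ be the probability of the record $r$ given $y^j$. With unlimited memory, each step is an instrument whose Kraus operators are diagonal in the basis $|b_{y^j}\rangle$. Their entries are the square roots of the transition probabilities. On the span of the strings compatible with $r$, define

$$\phi_r=\sum_{y^j}\sqrt{\Pr(r|y^j)}\,\langle b_{y^j}|\psi^{\otimes j}\rangle\,|b_{y^j}\rangle,\qquad \bar\nu_r=e^{j\eta}\sum_{y^j}\Pr(r|y^j)\,\mu^j(y^j)\,|b_{y^j}\rangle\langle b_{y^j}|.$$

The eigenvalue of $-\log\bar\nu_r$ at $y^j$ differs from $X_j$ by a function of $r$ alone. Hence Lemma 7 applies.

After each step we apply its operator $R$, and we reject on the complementary outcome, which never occurs under the null hypothesis. The stored state lies in the range of $R$, so this is an $m$-tester. By induction, its state for the record $r$ is $\phi_r$ under the null hypothesis and is at most $\bar\nu_r$ under the alternative.

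At the end, put $U=\log\varpi(r)-\log\bar\nu_r$. As in [15], we accept on the projector onto the truncated vector $1\{U\ge\tau\}\phi_r$. The type II error is at most $\sum_r\varpi(r)e^{-\tau}\le e^{-\tau}$. The type I error is $\Pr\{U<\tau\}$ in the classical process, where

$$U\ge\sum_jY_j-\sum_jI_j-3\log m\cdot\#\{\text{resets}\}-o(n/L^2).\tag{3}$$

*The cost of confinement.* Let $G=-2\log g+L^{-1/16}g^{-1/2}$. Where $g\ge\frac12L^{-1/4}$, its $k$th derivative is $O(L^{-3k/4+1/16})$ for $1\le k\le 3$.

Given the past, $X_j'-X_{j-1}$ has mean $\sqrt V\,b+O(b^2)$ and second moment $2V+O(|b|)$, while $I_j$ has mean $b^2/2+O(b^4)$. Taylor's theorem gives

$$\mathrm E\big[I_j+G(X_j')-G(X_{j-1})\,\big|\,\text{past}\big]=\tfrac12b^2+\mathcal G G+O(L^{-35/16}),\qquad \mathcal G:=V\partial^2+2V\frac{g'}g\partial.$$

Direct computation shows that

$$\tfrac12b^2+\mathcal G(-2\log g)=\frac{2\pi^2V}{L^2},\qquad \mathcal G(g^{-1/2})=\frac{\pi^2V}{L^2}\,\frac{3g^2-1}{4g^{5/2}}\le\frac C{L^2}.$$

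So the conditional expectation is at most $(1+o(1))2\pi^2V/L^2$.

The variable inside the expectation is $O(L^{-11/16})$. By Azuma's inequality and $m^3\le n$, its sum over $j$ is at most $(1+\iota)2\pi^2Vn/L^2$, except with probability $\exp(-cnL^{-21/8})\le n^{-1/2}$.

A reset lowers $G$ by at least $L^{1/16}-1$, which exceeds $3\log m$. Also $G\ge0$ and $G(0)\le1$. Hence, outside the exceptional event, (3) gives

$$U\ge\sum_jY_j-(1+2\iota)\,2\pi^2Vn/L^2.$$

By the Berry–Esseen theorem, the type I error is at most $\varepsilon$ for

$$\tau=nD+\sqrt{nV}\,\Phi^{-1}(\varepsilon)-(1+2\iota)\,2\pi^2Vn/L^2-C.$$

Since $2\pi^2V/L^2=\gamma_m/(1-2\iota)^2$ and $\iota$ is arbitrary, $\Delta_{n,m}\le(1+o(1))n\gamma_m$.

### 3.3. Proof of the optimality part

Fix an $m$-tester and a real $t$. For a record $r$ of length $j$, let $\phi_r=M_r(\sigma^{s/2+it}\psi)^{\otimes j}$. Let $\xi_r,W_r,p_r$ belong to the pair $(\phi_r,\nu_r)$, omitting records with $\phi_r=0$. Define

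$$Z_j=\sum_{|r|=j}W_r,\qquad \tilde Z_j=\sum_{|r|=j}W_rJ(p_r).$$

Adjoining a copy leaves a weight unchanged and replaces the profile $p$ by $p*w$. Lemma 8 and Jensen's inequality therefore give $Z_{j+1}\le Z_j\le Z_0=1$ and

$$\tilde Z_{j+1}\le\sum_{|r|=j}W_rJ(p_r*w)\le\tilde Z_j.\tag{4}$$

A profile with at most $m$ atoms has $m^{-\theta}\int\kappa_s^{1+\theta}\le J(p)\le\int\kappa_s^{1+\theta}$. Hence $\tilde Z_j=(1+o(1))Z_j$.

We claim that

$$-\log Z_n\ge(1-o(1))(1-2\iota)^2\,n\theta\gamma_m.\tag{5}$$

We may assume $-\log Z_n\le n\theta\gamma_m$. Put $k=\lceil m^\iota\rceil$, and call a time $j\ge k$ *regular* if $Z_j\ge(1-m^{-2+2\iota})Z_{j-k}$. Since $\sum_j\log(Z_{j-k}/Z_j)\le kn\theta\gamma_m$, all but $o(n)$ times are regular.

We next show that

$$\|(w^{*k}*F)'\|_1\le Ck^{-1/2}.\tag{6}$$

Center $w$, and let $f=(w^{*k}*F)'$. For $|u|\le1$ we have $|\hat w(u)|\le e^{-cu^2}$ and $|\hat w'(u)|\le C|u|$. For $1\le|u|\le T$, genericity gives $|\hat w(u)|^{k-1}\le\exp(-m^{\iota-o(1)})$. Thus $\|\hat f\|_2\le Ck^{-3/4}$ and $\|\hat f{}'\|_2\le Ck^{-1/4}$. Carlson's inequality $\|f\|_1^2\le C\|\hat f\|_2\|\hat f{}'\|_2$ proves (6).

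Let $j$ be regular. Apply Lemma 8(c) to the $k$ steps that follow each record of length $j-k$, regarded as one instrument. Sum over these records, using (6) and the concavity of $\ell^{1/4}$. Since $e^{\pi T}=m^{2-4\iota}$, we obtain

$$\sum_{|r|=j}W_r\|(p_r*F)'\|_1\le m^{-\iota/2+o(1)}Z_j.$$

By Markov's inequality, Lemma 9 applies to records of total weight $(1-o(1))Z_j$. Then (4) gives

$$\tilde Z_{j+1}\le\big(1-(1-o(1))(1-2\iota)^2\theta\gamma_m\big)\tilde Z_j.$$

Multiplying over the regular times proves (5).

Finally, Hölder's inequality gives $\|A_r^{1/2}\nu_r^sA_r^{1/2}\|\le(\operatorname{Tr}\nu_rA_r)^s$, and then

$$\sum_r\langle\phi_r,A_r\phi_r\rangle\le\sum_r\|\xi_r\|^2(\operatorname{Tr}\nu_rA_r)^s\le Z_n^{1-s}\beta^s=(\beta Z_n^{1/\theta})^s.$$

The estimate (5) is uniform in $t$. So Lemma 6 applies with $\Lambda=(1-o(1))(1-2\iota)^2n\gamma_m$, and its error term is $O(\log^3n)=o(n\gamma_m)$. As $\iota$ is arbitrary, Theorem 3 follows. ∎

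## 4. Mixed states

### 4.1. Proof of the achievability part

Let $\rho$ have full rank. Take $L=\lfloor cm\rfloor$ for periodic states and $L=\lfloor cm/\log m\rfloor$ otherwise, with $c$ small. We prove $\Delta_{n,m}\le Cn/L^2$.

We use a pointer on $L^2(\mathbb R)$, with position $Q$ and momentum $P$, which accumulates $H$ as in Åberg's coherence reservoir [1]. Confining its position heats its momentum, so we also use the copies to cool it.

*The ideal procedure.* Let $N=120$, $h=L^{-1/N}$ and $\mathsf d(x)=\max\{1-|x|/L,\,h\}$. Fix a smooth $f$ with $f(y)=-\log|y|$ for $y\le-2$ and $f(y)=y$ for $y\ge0$. Define the even probability density

$$p(x)\propto\exp\Big\{-2Nf\Big(\frac{x-L}{hL}\Big)-2Nf\Big(\frac{-x-L}{hL}\Big)\Big\}.$$

It is proportional to $(1-x^2/L^2)^{2N}$ for $|x|\le(1-2h)L$, and it decays exponentially on the scale $hL$ for $|x|>L$. Consequently, for $j\ge1$,

$$|(\log p)^{(j)}|\le C_j(L\mathsf d)^{-j},\qquad\int\mathsf d^{-2N}p\le C,\qquad\int_{|x|>2L}x^2p\le CL^{-20}.\tag{7}$$

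Let $B=i[H,\rho]\ne0$, and let $k$ be a large constant. Split the copies into blocks of length $L^3$, the last possibly shorter. Each block starts with a fresh pointer $\sqrt p$ and score zero. For each copy, do the following.

1. Apply $\mathcal U=e^{ikL^{-2}Q\otimes B}e^{-iP\otimes H}$. Measure the copy in the basis $\{a_x\}$ and add $\log\lambda(x)$ to the score.
2. Measure the pointer with Kraus operators $g_z(Q)$, where $z$ is an eigenvalue of $H$ and $g_z(x)^2=w(z)p(x-z)/(p*w)(x)$. Translate the pointer by $-z$ and add $z$ to the score.

At the end of the block, measure $Q$ and add it to the score.

Since $\mathcal U^*Q\,\mathcal U=Q+H$, under the null hypothesis $Q$ has law $p*w$ after step 1 and law $p$ after step 2. Let $\Psi$ denote the purified null state between two copies, with all measurements dilated to isometries.

**Lemma 10.** *If $k$ is a large enough constant, then for large $L$ and at all times,*
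$$\|\min(P^2,1)\Psi\|\le CL^{-2},\qquad\|1\{|P|>1\}\Psi\|\le CL^{-7}.$$

**Lemma 11.** *There is an operator $0\le R\le1$ on $L^2(\mathbb R)$, of rank at most $CL\log L$, such that $Re^QR\le e^Q$ and, for every unit vector $\Psi$,*
$$\|(1-R)\Psi\|\le C\big(L^{-7}+\|1\{|P|>1\}\Psi\|+\|1\{|Q|>2L\}\Psi\|\big).$$

*The actual tester.* Project each fresh pointer onto $|Q|\le2L$, and apply $R$ after every copy. If a complementary outcome occurs, give the block score zero. Otherwise round its score down to an integer and clip it to $[0,CL^3]$, with $C$ large. This is an $m$-tester when $L=\lfloor cm/\log m\rfloor$.

For periodic states, say with $\delta(2\pi/a)=0$, use $R=1\{|Q|\le2L\}$ instead. Now $\rho$ and $B$ commute with $e^{2\pi iH/a}$, and we choose the $a_x$ to be eigenvectors of this unitary. The outcomes $x$ and $z$ then determine the change in $Q\bmod a$. So $Q\bmod a$ may be measured at the start of a block and tracked classically, with no change in the statistics. Its initial value is a random seed, which by Carathéodory's theorem can be given finitely many values without changing the two errors. The stored pointer occupies at most $4L/a+1\le m$ sites.

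*Type II error.* Write $\rho_q=e^{-ikL^{-2}qB}\rho\,e^{ikL^{-2}qB}$. Then

$$\operatorname{Tr}_{\mathcal H}\big[\sigma\,\mathcal U^*(e^Q\otimes\rho)\,\mathcal U\big]=e^Q\sum_y\langle b_y|\rho_{Q-\log\mu(y)}|b_y\rangle\le(1+CL^{-2})e^Q.$$

Under the alternative, step 1 therefore multiplies the expectation of $e^{\text{score}+Q}$ by at most $1+CL^{-2}$. Step 2 preserves this expectation, and $R$ does not increase it.

So each block has $\mathrm E_\sigma e^{\text{score}}\le1+e^{2L}(1+CL^{-2})^{L^3}\le e^{CL}$. The blocks are independent. If we accept when the total score $S$ is at least $\tau$, then

$$\beta\le\exp(-\tau+Cn/L^2).\tag{8}$$

*Type I error.* By (7) and Lemmas 10 and 11, the actual and ideal null states of a block differ in norm by $O(L^{-4})$. We can thus couple the two block scores so that the expected positive part of the ideal minus the actual score is $O(1)$. For the ideal total $S^\circ$, Markov's inequality gives

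$$\Pr\{S<S^\circ-n/L^2\}\le C/L.\tag{9}$$

Let $S_j$ be the ideal total score plus $Q$ after $j$ copies, and let $\chi_j(u)=\langle\Psi,e^{iuS_j}\Psi\rangle$. Within a block,

$$\chi_{j+1}(u)=\langle\Psi,G_ue^{iuS_j}\Psi\rangle,\qquad G_u=\operatorname{Tr}_{\mathcal H}\big[\rho\,\mathcal U^*\rho^{iu}\,\mathcal U\sigma^{-iu}\big].$$

We compare $G_u$ with $\varphi(u)=\operatorname{Tr}\rho^{1+iu}\sigma^{-iu}$. This is the characteristic function of the Nussbaum–Szkoła log-likelihood ratio [17], which has mean $D$ and variance $V$ [15, Lemma 3].

Put $X=\rho^{-iu}-1=O(|u|)$. Let $\bar P$ and $\bar Q$ be $P$ and $Q$ clipped to $[-1,1]$ and $[-3L,3L]$. Expanding the two factors of $\mathcal U$ gives

$$\mathcal U^*X\,\mathcal U-X=i\bar P\otimes[H,X]-ikL^{-2}\bar Q\otimes[B,X]+\mathcal E,$$

where $\|\mathcal E(\Psi\otimes e)\|\le C|u|L^{-2}$ for every unit vector $e\in\mathcal H$. Indeed, Lemma 10 and (7) bound the two second-order remainders. The cross term is bounded because $\|L^{-2}\bar Q\|\le3/L$, the translation changes $\bar Q$ by $O(1)$, and $\|\bar P\Psi\|\le C/L$.

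Since $X$ commutes with $\rho$, we have $\operatorname{Tr}\sigma^{iu}[Z,X]\rho=O(u^2)$ for $Z=H,B$. The linear terms therefore contribute $O(u^2/L)$, and

$$\|(G_u-\varphi(u))^*\Psi\|\le C|u|L^{-2}\qquad(|u|\le1/L).$$

Starting a block multiplies $\chi_j$ by $\hat p(u)=1+O(u^2L^2)$, and $|\varphi(u)|\le e^{-cu^2}$ in this range. Summing the errors gives

$$\big|\mathrm Ee^{iuS^\circ}-\varphi(u)^n\hat p(u)^{\lceil n/L^3\rceil}\big|\le C|u|L^{-2}\min(n,u^{-2})\qquad(|u|\le1/L).\tag{10}$$

Put $x=\sqrt n/L^2$, and recall that $L^3\le n$. By (10) and Esseen's smoothing inequality with cutoff $1/L$, the Kolmogorov distance between the law of $S^\circ$ and $\mathcal N(nD,nV)$ is at most

$$C\big(x+n^{-1/2}+L^{-1}+Ln^{-1/2}\big)\le C'x.$$

Choose $\tau=nD+\sqrt{nV}\,\Phi^{-1}(\varepsilon)-C_0n/L^2$. If $x$ is below a small constant $x_0$, the last bound and (9) give type I error at most $\varepsilon$ for large $C_0$.

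If $x\ge x_0$, then (10) shows that the characteristic function of $(S^\circ-nD)L^2/n$ is $1+O(|v|)$ for $|v|\le1$, uniformly in $n$ and $L$. These variables are therefore tight, and a large $C_0$ again suffices. With (8), this proves the achievability part.

### 4.2. Proof of the optimality part

Here $\rho$ is arbitrary. For $\omega\ge0$ and $\nu>0$, consider the Bures form [7]

$$\mathcal B(\omega,\nu)=\sup_{G=G^*}\big(2\operatorname{Tr}\omega G-\operatorname{Tr}\nu G^2\big)=\sum_{i,j}\frac{2|\omega_{ij}|^2}{\nu_i+\nu_j},$$

where the entries are taken in an eigenbasis of $\nu$. It is additive over direct sums. By Kadison's inequality, it does not increase under channels.

Put $Z=\nu^{-1/4}\omega\nu^{-1/4}$ and $f(u)=\operatorname{Tr}Z\nu^{iu}Z\nu^{-iu}$. Then $0\le f\le f(0)$. Since $\operatorname{sech}(x/2)=\int e^{iux}\operatorname{sech}(\pi u)\,du$,

$$\mathcal B=\int f(u)\operatorname{sech}(\pi u)\,du.$$

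Let $\rho'=\sigma^{1/4+it}\rho^{1/2}\sigma^{1/4-it}$. Replacing $(\omega,\nu)$ by $(\omega\otimes\rho',\nu\otimes\sigma)$ multiplies $f$ by $1-\delta$. So it multiplies $\mathcal B$ by $1-\ell$, where $\ell\mathcal B=\int f(u)\delta(u)\operatorname{sech}(\pi u)\,du$.

We bound $\ell$ from below when the dimension is at most $m$. Normalize $f(0)=1$. At least half of $\mathcal B$ comes from the set $\{\delta\le2\ell\}$. By (2), $\delta(u)\ge c\sin^2(bu)$ for some $b\ne0$, and hence

$$\mathcal B\le C\sqrt\ell.\tag{11}$$

For every $T>0$, positivity of the Fejér kernel gives

$$\int_{-T}^Tf\ge\int_{-T}^T\Big(1-\frac{|u|}T\Big)f(u)\,du\ge T\sum_iZ_{ii}^2\ge\frac{T(\operatorname{Tr}Z)^2}m\ge\frac Tm.$$

Taking $T=1$ and using (11), we get $\ell\ge c/m^2$. For generic states, take $T=(\log m)/\pi$. Then

$$\frac Tm\le\mathcal B\Big(\cosh\pi+\ell\max_{1\le u\le T}\frac{\cosh\pi u}{\delta(u)}\Big)\le C\sqrt\ell\,\big(1+\ell m^{1+o(1)}\big),$$

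which forces $\ell\ge c(\log m/m)^2$.

Let $\ell_m$ be the applicable lower bound. Feed the tester $\rho'$ in place of $\rho$, and sum $\mathcal B$ over its records. The sum starts at $1$ and is multiplied by at most $1-\ell_m$ at each step. Taking $G$ to be a multiple of $\bigoplus_rA_r$ in the variational formula gives

$$\operatorname{Tr}A\rho'^{\otimes n}\le(\beta e^{-n\ell_m})^{1/2}.$$

Lemma 6 with $s=\frac12$ now yields

$$\Delta_{n,m}\ge n\ell_m-2\log n-C.\tag{12}$$

For $n\ge m^3$ and $m$ large, the first term dominates. This proves Theorem 4. ∎

## 5. Concluding remarks

Inequality (12) does not require $n\ge m^3$. It shows that attaining (1) with its $O(\log n)$ remainder requires $m\ge c\sqrt{n/\log n}$. This is about twice as many qubits as the second-order term alone requires.

We have determined the exact constant only for generic states with a pure null hypothesis. For periodic or generic states of full rank, our bounds match up to constants. For periodic states with a pure null hypothesis, and for full-rank states that are neither periodic nor generic, they differ by a factor $\log^2m$. For a null hypothesis that is neither pure nor of full rank, we have proved only the optimality part.

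## Appendix: Proof of lemmas

**Proof of Lemma 6.** Consider the matrices $X$ that vanish on $\ker\rho^{\otimes n}$, with the Hilbert–Schmidt norm. Let $\mathcal LX=X\log\rho^{\otimes n}-(\log\sigma^{\otimes n})X$. In the unit vector $\Xi=(\rho^{1/2})^{\otimes n}$, the operator $\mathcal L$ is distributed as a sum of $n$ independent Nussbaum–Szkoła log-likelihood ratios.

Put $g(u)=1/(1+e^{su})=\frac12e^{-su/2}\operatorname{sech}(su/2)$. Since $\operatorname{sech}$ is a characteristic function, $g(\mathcal L-\tau)\Xi$ is an average over $t$ of the vectors

$$\tfrac12e^{(s/2+it)\tau}\big(\sigma^{s/2+it}\rho^{1/2-s/2-it}\big)^{\otimes n}.$$

By hypothesis, $\|A^{1/2}g(\mathcal L-\tau)\Xi\|\le\frac12(\beta e^{\tau-\Lambda})^{s/2}$.

The function $1-g$ is the distribution function of a variable with absolute mean $O(1/s)$. The Berry–Esseen theorem therefore gives

$$\|(1-g(\mathcal L-\tau))\Xi\|^2\le1-\Phi\Big(\frac{\tau-nD}{\sqrt{nV}}\Big)+\frac C{s\sqrt n}.$$

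For $\tau=nD+\sqrt{nV}\,\Phi^{-1}(\varepsilon)+C'/s$ with $C'$ large, this is at most $1-\varepsilon-n^{-1/2}$. Since $\|A^{1/2}\Xi\|^2\ge1-\varepsilon$, the triangle inequality gives $(\beta e^{\tau-\Lambda})^{s/2}\ge n^{-1/2}$. ∎

For the next two proofs, associate with a pair the concave function

$$N(x)=\langle\phi,x(\nu+x)^{-1}\phi\rangle,\qquad x\ge0.$$

This is the quadratic $K$-functional of $\phi$ for the norms $\|\cdot\|$ and $\|\nu^{-1/2}\cdot\|$. We use Ameur's theorem on Hilbert couples [2] in the following form: *if the function of $(\phi_2,\nu_2)$ is everywhere at most that of $(\phi_1,\nu_1)$, there is a contraction $K$ with $K\phi_1=\phi_2$ and $K\nu_1K^*\le\nu_2$.*

**Proof of Lemma 7.** We use geometrically spaced nodes, as in Newman's rational approximation [16]. Rescale so that $1\le\nu\le e^L$. Let $a=(1-\iota)\pi^2/\log m$ and $\Lambda=4\log m$. Take the nodes $x_j=e^{ja}$ with $-2\Lambda\le ja\le L+2\Lambda$.

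The span $\mathcal K$ of $\phi$ and the vectors $(\nu+x_j)^{-1}\phi$ has dimension at most $m$. Let $\Pi$ be its projector, and let $N_{\mathcal K}$ belong to the pair $(\phi,\Pi\nu\Pi)$ on $\mathcal K$. It suffices to show that $N_{\mathcal K}(x)\ge N(e^{-\eta}x)$ for all $x$. Ameur's theorem then gives $R=K\Pi$.

We have

$$N(x)-N(e^{-\eta}x)\ge\tfrac\eta2\,\langle\phi,x\nu(\nu+x)^{-2}\phi\rangle,$$

$$N(x)-N_{\mathcal K}(x)=\min_{v\in\mathcal K}\;x\big\|(\nu+x)^{-1/2}\big(\phi-(\nu+x)v\big)\big\|^2.$$

By continuity, assume that $x$ is not a node. Then $\phi-(\nu+x)v$ can be made equal to $r(\nu)\phi$ for any rational function $r(y)$ with denominator $\prod_j(y+x_j)$, at most linear growth, and $r(-x)=1$. So it is enough to find such an $r$ with

$$r(y)^2\le\frac\eta2\,\frac y{y+x}\qquad(1\le y\le e^L).\tag{13}$$

For $x\ge e^{L+\Lambda}$, take $r(y)=-y/x$. For $x\le e^{-\Lambda}$, take $r(y)=(x_*-x)/(y+x_*)$, where $x_*$ is the smallest node. Otherwise let $x_i$ be the node nearest to $x$, and take

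$$r(y)=E(x)E(y)\,\frac{x-x_i}x\,\frac y{y+x_i},\qquad E(y)=\prod_{j\ne i}\frac{y-x_j}{y+x_j}.$$

Here $r(-x)=1$ because $E(-x)E(x)=1$.

For $-\Lambda\le u\le L+\Lambda$, we have $|E(e^u)|=\prod_{j\ne i}\tanh(|u-ja|/2)$. On each side of $u$, the $l$th nearest remaining point $ja$ is within $(l+1)a$, for $l\le\Lambda/a-2$. Since $\int_0^\infty\log\tanh(u/2)\,du=-\pi^2/4$, comparison with the integral gives

$$|E(e^u)|\le\exp\big(-(1-o(1))\pi^2/(2a)\big).$$

Thus $r(y)^2\le m^{-2/(1-\iota)+o(1)}\,y/(y+x)$, which implies (13). ∎

**Proof of Lemma 8.** Part (a) is data processing for the sandwiched Rényi divergence, and we prove it by interpolation as in [5]. The idea that near equality controls the modular group is familiar from recovery maps [13].

Normalize $W=1$. Let $K$ be the column of the operators $K_z$ with $K_z\phi\neq0$, and let $\nu_z=K_z\nu K_z^*$. For positive $q_z$ with $\sum_zq_z\le1$, the Cauchy–Schwarz inequality gives

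$$K\nu K^*\le\tilde\nu:=\bigoplus_z\nu_z/q_z.\tag{14}$$

*(a)* By (14) and the three-lines theorem, $\Gamma_\zeta=\tilde\nu^{-\zeta}K\nu^\zeta$ is a contraction for $0\le\operatorname{Re}\zeta\le\frac12$. Taking $\zeta=s/2$ and optimizing over $q$ gives, for every vector $v$,

$$\sum_z\big\|\nu_z^{-s/2}K_z\nu^{s/2}v\big\|^{2(1+\theta)}\le\|v\|^{2(1+\theta)}.\tag{15}$$

The case $v=\xi$ is (a).

*(b)* From (14) we get $K(\nu+x)K^*\le\tilde\nu+x$, and hence $K^*(\tilde\nu+x)^{-1}K\le(\nu+x)^{-1}$. Thus $\sum_zN_z(x_z)\le N(\sum_zx_z)$ for all $x_z\ge0$.

By concavity, $\sup_x(N(x)-yx)=\int(N'-y)_+\,dx$ for $y>0$. Therefore $\sum_z\int(N_z'-y)_+\le\int(N'-y)_+$. Integrating against $y^{\theta-1}dy$ gives

$$\sum_z\int(N_z')^{1+\theta}\le\int(N')^{1+\theta}.$$

In an eigenbasis of $\nu$, we have $N'(e^{-u})=e^u\sum_i|\phi_i|^2\kappa(u+\log\nu_i)$. The substitution $x=e^{-u}$ shows that $\int(N')^{1+\theta}$ equals $WJ(p)$ times a constant depending only on $s$. This proves (b).

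*(c)* Choose $q_z=W_z$, and put $\Gamma=\Gamma_{s/2}$ and $\xi'=\Gamma\xi$. The $z$ component of $\xi'$ has squared norm $W_z$. The function $1-\operatorname{Re}\langle\xi',\Gamma_\zeta\xi\rangle$ is nonnegative and harmonic in the strip, and it equals $\ell$ at $\zeta=s/2$.

Map the strip to a half-plane by $e^{2\pi i\zeta}$. Harnack's inequality then bounds the value at $s/2+it$ by $C\ell s^{-2}e^{2\pi|t|}$. Hence

$$\|\Gamma\nu^{it}\xi-\tilde\nu^{it}\xi'\|^2\le\varsigma:=C\ell s^{-2}e^{\pi T}\qquad(|t|\le T/2).$$

Write $F=g^2$ with $g(u)=(2\pi T)^{-1/2}\int_{-T/2}^{T/2}e^{itu}dt$. Put $v_u=g(u+\log\nu)\xi$ and $v_u'=g(u+\log\tilde\nu)\xi'$. Plancherel's theorem gives $\int\|\Gamma v_u-v_u'\|^2du\le\varsigma$.

We have $\|v_u\|^2=(p*F)(u)$. The $z$ component of $v_u'$ has squared norm $W_z(\tilde p_z*F)(u)$, where $\tilde p_z$ is a translate of $p_z$. So $a_z(u):=\|(\Gamma v_u)_z\|^2$ satisfies

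$$\sum_z\|a_z-W_z\,\tilde p_z*F\|_1\le2\sqrt\varsigma.\tag{16}$$

Let $b_z=W_z\,p*F$. Applying (15) to $v_u$ and integrating gives $\sum_z\int b_z(a_z/b_z)^{1+\theta}\le1$. Also $\sum_z\int b_z=1-\ell$ and $\sum_z\int a_z\ge1-\ell-2\sqrt\varsigma$. The scalar inequality

$$x^{1+\theta}-1-(1+\theta)(x-1)\ge\theta(\sqrt x-1)^2$$

now yields $\sum_z\|\sqrt{a_z}-\sqrt{b_z}\|_2^2\le C\sqrt\varsigma/s$. With (16) and Cauchy–Schwarz, we get

$$\sum_zW_z\|\tilde p_z*F-p*F\|_1\le Cs^{-1/2}\varsigma^{1/4}.$$

(This is trivial when $\varsigma\ge1$.) These differences have Fourier support in $[-T,T]$, so Bernstein's inequality $\|f'\|_1\le T\|f\|_1$ proves (c). ∎

**Proof of Lemma 9.** Put $L=2\pi m/T$, so that $2\pi^2V/L^2=(1-2\iota)^2\gamma_m$. Let $f=p*\kappa_s$. For a density $\varrho$, let $I(\varrho)$ be the mutual information between $Y$ and $Y+U$, where $U\sim\varrho$ is independent of $Y$. Equivalently, $I(\varrho)$ is the integral over $u$ of the Jensen gap of $x\log x$ at the random point $\varrho(u-Y)$.

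*Step 1: reduction to $I(f)$.* We have $|f'|\le2f$, so the values $f(u-Y)$ are all comparable to $(f*w)(u)$. The function $x^{1+\theta}-\theta m^{-11\theta}x\log x$ is convex for $x\ge m^{-11}$. The set $\{f*w<m^{-10}\}$ contributes at most $Cm^{-5}\int\sqrt{f*w}\le Cm^{-4}$ to $I(f)$. Therefore

$$J(p)-J(p*w)\ge(1-o(1))\,\theta\,\big(I(f)-Cm^{-4}\big).$$

It remains to prove $I(f)\ge(1-o(1))2\pi^2V/L^2$, and we may assume $I(f)\le2\pi^2V/L^2$. Pinsker's inequality then gives $\|f(\cdot+b)-f\|_1\le C/L$, where $b>0$ is a difference of two values of $Y$. Integrating over a half-line shows that $\int_u^{u+b}f\le C/L$ for every $u$. Hence every unit interval has $p$-measure at most $C/L$.

*Step 2: the mass lies on a set of measure about $L$.* Let $\varrho_0=p*F$. An atom $p_i$ at $u_i$ satisfies $p_i\le(2\pi/T)\varrho_0(u_i)$. With $\tau=1/(L\log^2m)$ and $g=1/(\varrho_0+\tau)$, it follows that $\int g\,dp\le L$.

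For $|v|\le m^{\iota/8}$, Step 1 gives

$$\int|g(u+v)-g(u)|\,p(du)\le\tau^{-2}\|\varrho_0'\|_1\,\frac{Cm^{\iota/8}}L=o(L).$$

The remaining $v$ have $F$-measure $O(m^{-\iota/8})$, and $g\le1/\tau$. Averaging over $v\sim F$, we obtain

$$\int\frac{\varrho_0}{\varrho_0+\tau}\le(1+o(1))L.$$

So the set $E=\{\varrho_0>\tau\log m\}$ has $|E|\le(1+o(1))L$ and $\int_{E^c}\varrho_0=o(1)$.

*Step 3: Wirtinger's inequality.* Let $\varrho$ be the convolution of $f*F$ with the logistic density of scale $\log m$. Data processing gives $I(f)\ge I(\varrho)$. Also $\|\varrho-\varrho_0\|_1\le C\|\varrho_0'\|_1\log m=o(1)$.

The function $G=\sqrt\varrho$ satisfies $|G'|\le G/\log m$. Expanding the Jensen gap therefore gives

$$I(\varrho)=(2+o(1))\int\operatorname{Var}G(u-Y)\,du=(2+o(1))\int|\hat G|^2\big(1-|\hat w|^2\big)\frac{dt}{2\pi}.$$

Let $G_0$ be the part of $G$ with frequencies $|t|\le(\log m)^{-1/2}$. Then $I(\varrho)\ge(2V-o(1))\|G_0'\|_2^2$ and $\|G-G_0\|_2=o(1)$. In particular $\|G_01_{E^c}\|_2\le e_m$ for some positive sequence $e_m\to0$.

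The function $G_1=(|G_0|-\sqrt{e_m/L})_+$ has norm $1-o(1)$. It is nonzero on an open set of measure at most $|E|+e_mL\le(1+o(1))L$. Wirtinger's inequality on each component of that set gives

$$\|G_0'\|_2\ge\|G_1'\|_2\ge(1-o(1))\pi/L.$$

Thus $I(f)\ge(1-o(1))2\pi^2V/L^2$. ∎

**Proof of Lemma 10.** Write $\partial=L\,d/dx$. We estimate the effect of each step on $\|\partial^{10}\Theta\|^2$, for a vector $\Theta$ of norm at most one.

*The position measurement.* Regard $g=(g_z)_z$ as a real unit vector. By (7), $|\partial^jg|\le CL^{-1}\mathsf d^{-j-1}$ for $1\le j\le10$. Differentiating $|g|^2=1$ gives $|g\cdot\partial^jg|\le CL^{-2}\mathsf d^{-j-2}$. Leibniz's rule then yields

$$\sum_z\|\partial^{10}(g_z\Theta)\|^2\le(1+CL^{-2})\|\partial^{10}\Theta\|^2+CL^{-2}\sum_{j<10}\|\mathsf d^{-12}\partial^j\Theta\|^2.$$

Partition the line into intervals of length $lL$, with $l\asymp\mathsf d^{12}$, on each of which $\mathsf d$ varies by a bounded factor. On each interval we have the standard interpolation inequality

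$$\|\partial^j\Theta\|\le C\big(l^{10-j}\|\partial^{10}\Theta\|+l^{-j}\|\Theta\|\big).$$

Multiplying by $1/l$, squaring and summing, we obtain

$$\sum_z\|\partial^{10}(g_z\Theta)\|^2\le(1+C_1L^{-2})\|\partial^{10}\Theta\|^2+C_1L^{-2}\|\mathsf d^{-N}\Theta\|^2,\tag{17}$$

with $C_1$ independent of $k$.

*The interaction.* For a pointer of momentum $q$, step 1 adds $kL^{-2}b$ to the momentum, where $b$ is the outcome of $B$ in the state $e^{-iqH}\rho e^{iqH}$. This outcome is bounded and has mean $-q\operatorname{Tr}B^2+O(q^2)$. By the binomial theorem and Young's inequality, there is $q_0\in(0,1)$ such that, whenever $\Theta$ has momentum in $[-q_0,q_0]$, its image $\Theta'$ satisfies

$$\|\partial^{10}\Theta'\|^2\le\big(1-kL^{-2}\operatorname{Tr}B^2\big)\|\partial^{10}\Theta\|^2+C_kL^{-2}.\tag{18}$$

Choose $k$ with $k\operatorname{Tr}B^2\ge C_1+1$.

*Induction.* Let $\Theta$ evolve like $\Psi$ from the start of the block, except that we project onto $|P|\le q_0$ before each copy. Initially $\|\partial^{10}\Theta\|\le C$ by (7).

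Suppose that $\|\partial^{10}\Theta\|^2\le C_2$ has held so far. Each projection then removes a vector of norm at most $\sqrt{C_2}(q_0L)^{-10}$, so $\|\Psi-\Theta\|\le C\sqrt{C_2}\,L^{-7}$. Since $\mathsf d^{-N}\le L$, and $Q$ has law $p$ or $p*w$ in the ideal state, (7) gives

$$\|\mathsf d^{-N}\Theta'\|\le C+C\sqrt{C_2}\,L^{-6}\le C+1$$

for large $L$. By (17) and (18), the next value of $\|\partial^{10}\Theta\|^2$ is at most $(1-L^{-2})C_2+C_3L^{-2}$, with $C_3$ independent of $C_2$. The induction closes once $C_2$ is large enough.

Thus $\|P^{10}\Theta\|\le CL^{-10}$ and $\|\Psi-\Theta\|\le CL^{-7}$ throughout the block. Both claims follow. ∎

**Proof of Lemma 11.** Let $\eta=L^{-20}$, $T=4\log(1/\eta)$, $a=2\pi/T$ and $\chi(q)=\exp(-\eta\cosh q)$. Define the sampling operator $E:L^2(\mathbb R)\to\ell^2(a\mathbb Z)$ by $(E\Psi)(x)=\sqrt a\,(\chi(P)\Psi)(x)$.

By Poisson summation, $E^*E$ maps $\hat\Psi(q)$ to $\chi(q)\sum_j\chi(q+jT)\hat\Psi(q+jT)$. Hence

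$$\|E^*E-\chi(P)^2\|\le\sum_{j\ne0}\chi(jT/2)\le\eta.$$

The operators $e^{\pm Q/2}Ee^{\mp Q/2}$ have the same form, with the argument of $\chi$ shifted by $i/2$ or $-i/2$. The shifted function has modulus $\exp(-\eta\cos(\frac12)\cosh q)$. So these operators, like $E$, have squared norm at most $1+\eta$.

Put $R=(1+\eta)^{-1}E^*1\{|Q|\le4L\}E$. Then $0\le R\le1$, its rank is $O(L\log L)$, and $\|e^{Q/2}Re^{-Q/2}\|\le1$. The last bound says that $Re^QR\le e^Q$.

The weighted bounds on $E$ also give $\|1\{|Q|>4L\}\,E\,1\{|Q|\le2L\}\|\le Ce^{-L}$. Therefore

$$\|(1-R)\Psi\|^2\le\langle\Psi,(1-R)\Psi\rangle\le C\eta+\|1\{|P|>1\}\Psi\|^2+C\|1\{|Q|>2L\}\Psi\|^2.\qquad∎$$
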